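# The range of Boundedly Rational User Equilibria: Approximation limits with application to second-best toll pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** With boundedly rational travelers, a traffic network has a range of possible total travel times, spanned by the Best-case and Worst-case Boundedly Rational User Equilibrium (BRUE). We determine, up to a constant factor, how accurately this range can be computed in polynomial time for latencies $b+ax^\beta$ with $a,b\ge0$ and small indifference bands. Consider one origin-destination pair and a band equal to a fraction $\varepsilon$ of the Wardrop travel time. Both ends of the range are known to lie within a relative distance of order $\sqrt{\beta\varepsilon}$ from the Wardrop value. We prove that, whenever $\beta\varepsilon$ is below an absolute constant, it is NP-hard to estimate either end with an error below a constant multiple of $\sqrt{\beta\varepsilon}$. With two origin-destination pairs, the best approximation ratio for the Best-case BRUE is of order $\beta/\ln\beta$, unless P = NP. With many pairs, risk-averse second-best toll pricing is $\Sigma_2^p$-hard to approximate. In contrast, all these problems have polynomial-time approximation schemes on spatial networks with bounded density, short trips and bands, bounded tolls, and a load comparable to capacity.

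*Keywords:* Bounded rationality; Static traffic assignment; Indifference band; Hardness of approximation; Network Design Problem

## 1. Introduction

Travelers who accept any route within an *indifference band* of the fastest one give rise to a *Boundedly Rational User Equilibrium* (BRUE; Mahmassani and Chang, 1987). There are usually many such equilibria. A policy is therefore judged by the smallest and the largest total travel time among them, the Best-case and Worst-case BRUE (Lou et al., 2010).

Eikenbroek et al. (2018) wrote both problems as bilevel programs and proved that their values are continuous in the band. Like Sun et al. (2016), they stressed that ex-ante evaluation needs an efficient way to compute the two values. They closed with the opinion that global solutions cannot be expected for large networks. A planner, however, needs only a good estimate. We ask how good an efficient estimate can be.

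*The Best/Worst-case BRUE.*

We use latencies $b_e+a_ex^\beta$ with $a_e,b_e\ge 0$. Take one origin-destination pair (OD pair), and scale its demand and Wardrop travel time to one. The simplest estimate ignores bounded rationality and reports the value 1. For a band $\varepsilon\le1/\beta$, its error is at most $3\sqrt{\beta\varepsilon}$.

Our main result says that this is optimal up to an absolute constant, unless P = NP, whenever $\beta\varepsilon$ is below an absolute constant (Theorem 8 and Corollary 9). It is NP-hard to distinguish a network in which all BRUE lie within $\mathcal O(\varepsilon)$ of the Wardrop value from one in which they extend a distance of order $\sqrt{\beta\varepsilon}$ on both sides. The hard networks are acyclic and all their paths have six links. If the band is part of the input, the width of the range cannot be approximated within a factor $|E|^{1-\eta}$ for any $\eta>0$, where $E$ is the set of links.

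The Best-case BRUE is also the best route advice that travelers will accept. Advising the Wardrop equilibrium is within a factor $\mathcal O(\beta/\ln\beta)$ of it. With two OD pairs, this order cannot be improved either (Theorem 10).

*Toll pricing with boundedly rational travelers.*

A risk-averse authority sets tolls to minimize the Worst-case BRUE. With many OD pairs, we show that this problem is $\Sigma_2^p$-hard to approximate within a factor $1+\Omega(\sqrt{\beta\varepsilon})$ for small $\beta\varepsilon$ (Theorem 11). So it has no efficiently constructible mixed-integer linear formulation unless the polynomial hierarchy collapses.

*Towards solving large networks.*

Size alone is not the obstacle. Suppose that the network has bounded density in the plane, trips and bands are short in the mean-square sense, tolls are bounded, and the total load is comparable to the total capacity. Then all these problems can be solved zone by zone to any fixed relative accuracy in polynomial time (Theorem 13).

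*Related literature.*

The size of the range is well understood. Christodoulou et al. (2011) compared approximate equilibria with the system optimum. Kleer and Schäfer (2017) and Massicot and Langbort (2024) showed that the deviation from the Wardrop value can grow with the network. Cheng and Jiang (2026) found the exact extremal deviations for multiplicative bands, which are of order $\sqrt{\beta\varepsilon}$. Li et al. (2026) proved square-root bounds in terms of the convergence gap, and showed them to be optimal among rules that use only this gap and an externality weight. These results leave open whether an algorithm that inspects the whole network can do better.

On complexity, the closest work is Basu et al. (2017). They proved that finding the best path-based approximate equilibrium is NP-hard, because already the path decomposition of a given link flow is hard. They left the link-based version open. In our networks the link flow determines the path flow, and we also answer their question (Remark 2). Hoefer et al. (2008) proved NP-hardness of second-best tolling under perfect rationality. To our knowledge, no tight approximation bounds were known for the Best/Worst-case BRUE.

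We borrow several ideas. Amplification along generalized Braess graphs appears in Roughgarden (2006), Kleer and Schäfer (2017) and Cheng and Jiang (2026). Roughgarden (2006) also proved a trivial algorithm optimal, for the different problem of deleting links. Our disjoint-paths gadget is in the style of Itai et al. (1982), and the zones are chosen by the shifting technique of Hochbaum and Maass (1985). The new step is a network that amplifies the band when a given formula is satisfiable and fails to do so when the formula is far from satisfiable.

Section 2 states the model. Section 3 constructs the hard networks, and Section 4 analyzes them as a function of the band. Section 5 treats tolls and spatial networks. Section 6 contains an example.

## 2. Problem formulation

### 2.1. Static traffic assignment

Let $G=(V,E)$ be a directed network and $\mathcal K$ a set of distinct OD pairs, or commodities. Commodity $k$ has demand $d_k>0$ and a set $\mathcal P_k$ of simple paths. A flow $(f,x)$ consists of path flows $f\ge0$ that meet the demands and the resulting link flows $x$. A path is *used* if $f_p>0$.

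**Assumption 1.** The latencies are $l_e(x_e)=b_e+a_ex_e^\beta$, with rational $a_e,b_e\ge0$ and a fixed integer $\beta\ge1$.

The total travel time is $s(x)=\sum_e x_el_e(x_e)$. A toll vector $\alpha$ is taken from a box $\mathcal C=\{\alpha: 0\le\alpha\le\alpha^{\max}\}$, and $\alpha=0$ unless stated otherwise. Path $p$ costs $c_p=\sum_{e\in p}(l_e(x_e)+\alpha_e)$, and we write $\lambda_k=\min_{p\in\mathcal P_k}c_p$. Tolls are not counted in $s$.

### 2.2. The Boundedly Rational User Equilibrium

**Definition 1.** Given bands $\varepsilon=(\varepsilon_k)\ge0$, a flow is an *$\varepsilon$-BRUE* if $c_p\le\lambda_k+\varepsilon_k$ for every $k$ and every used $p\in\mathcal P_k$. For $\varepsilon=0$ it is a *Perfectly Rational User Equilibrium* (PRUE), or Wardrop equilibrium.

A scalar $\varepsilon$ denotes a common band. Let $E(\varepsilon)=\{\rho: 0\le\rho_p\le\varepsilon_k \text{ for } p\in\mathcal P_k\}$, and consider the convex program

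$$q(\rho,\alpha):\qquad \min_{(f,x)}\ \sum_e\int_0^{x_e}l_e(\omega)\,d\omega+\alpha^Tx-\rho^Tf .$$

The following parametrization is due to Di et al. (2013) and Eikenbroek et al. (2018).

**Proposition 1.** *A flow solves $q(\rho,\alpha)$ if and only if every used path minimizes $c_p-\rho_p$ within its commodity. A flow is an $\varepsilon$-BRUE if and only if it solves $q(\rho,\alpha)$ for some $\rho\in E(\varepsilon)$.*

**Proof.** The first claim is the optimality condition of the convex program. It implies (Definition 1) that every solution is an $\varepsilon$-BRUE. Conversely, given an $\varepsilon$-BRUE, take $\rho_p=\min\{\varepsilon_k,c_p-\lambda_k\}$. □

### 2.3. The Best and Worst-case BRUE

Let $v^-(\varepsilon,\alpha)$ and $v^+(\varepsilon,\alpha)$ be the minimum and maximum of $s$ over all $\varepsilon$-BRUE. We omit $\alpha$ when it is zero. All untolled PRUE have the same total travel time $s_0$. The risk-prone and risk-averse toll problems (Di et al., 2016) are

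$$\mathrm{RP}(\varepsilon)=\inf_{\alpha\in\mathcal C}v^-(\varepsilon,\alpha),\qquad \mathrm{RA}(\varepsilon)=\inf_{\alpha\in\mathcal C}v^+(\varepsilon,\alpha).$$

An instance is *normalized* if it has one OD pair, unit demand and $s_0=1$.

The next lemma is an additive version of the bounds of Cheng and Jiang (2026) and Li et al. (2026). We include its short proof. Put

$$\Delta(x,x')=(l(x)-l(x'))^T(x-x'),$$

which is a sum of nonnegative terms.

**Lemma 2.** *Let $x$ be an $\varepsilon$-BRUE and $x^0$ a PRUE under the same tolls, and let $\Theta=\sum_kd_k\varepsilon_k$.*

*(i) $\Delta(x,x^0)\le\Theta$.*

*(ii) Without tolls, $|s(x)-s_0|\le\sqrt{\beta\Theta s_0}+(\beta+1)\Theta$.*

**Proof.** The equilibrium conditions give $(l(x)+\alpha)^T(x-x^0)\le\Theta$ and $(l(x^0)+\alpha)^T(x-x^0)\ge0$. Subtracting proves (i).

Without tolls we have

$$s(x)-s_0=l(x)^T(x-x^0)+(l(x)-l(x^0))^Tx^0,$$

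and the first term lies in $[0,\Theta]$. Let $Y=\sum_ex_e^0|l_e(x_e)-l_e(x_e^0)|$. The secant slope of $l_e$ between $x_e$ and $x_e^0$, multiplied by $(x^0_e)^2$, is at most $\beta x_e^0\max\{l_e(x_e),l_e(x_e^0)\}$. By Cauchy–Schwarz and (i), $Y^2\le\beta\Theta(s_0+Y)$. Hence $Y\le\sqrt{\beta\Theta s_0}+\beta\Theta$. □

## 3. A reduction to the Best/Worst-case BRUE

We first turn a formula into a question about disjoint long paths in an auxiliary digraph. We then turn this digraph into two traffic networks.

### 3.1. Disjoint paths

Consider CNF formulas with one to three literals per clause, in which every variable occurs at least once and at most $B$ times. Some variables may be declared *universal*. A *setting* $\chi$ assigns truth values to the universal variables.

A setting is *good* if it extends to a satisfying assignment. It is *bad* if every extension leaves at least a fraction $\gamma_0$ of the clauses unsatisfied. If there are no universal variables, we apply these words to the formula itself.

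**Proposition 3.** *There are constants $B\ge3$ and rational $\gamma_0\in(0,1)$ such that:*

*(i) without universal variables, it is NP-hard to distinguish good from bad formulas (Papadimitriou and Yannakakis, 1991; Arora et al., 1998);*

*(ii) it is $\Sigma_2^p$-hard to distinguish formulas with a bad setting from formulas all of whose settings are good (Haviv et al., 2007).*

Fix a formula with $\nu$ variables, of which $\nu_0$ are universal, and $m$ clauses. Put $M=\nu+m\le4m$ and fix an integer $n\ge4$.

We build an acyclic digraph $\Gamma$ whose vertices are *starts*, *ends* and *inner* vertices. A *chain* is a path of $n$ arcs through $n-1$ new inner vertices.

- Every occurrence of a literal is an inner vertex, with an arc to an end of its own.
- Every variable has an inner vertex, its *hub*, with an arc to an end of its own.
- Every variable has two *rows*, one for each truth value. A row begins at a start of its own, visits by single arcs all occurrences that this value makes false, and continues by a chain to the hub of the variable.
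- Every clause has a start with an arc to an inner vertex, the hub of the clause. This hub has a chain to each occurrence in the clause.
- There are $M$ *bypass arcs*, each from a start of its own to an end of its own.

Counting shows that the vertex set $X$ satisfies $(n+1)M\le|X|\le7nM$. Every path in $\Gamma$ has at most $2n+B+1$ arcs.

A path from a start to an end is *long* if it contains a chain, and *short* otherwise. Short paths have at most $B+1$ arcs. A setting $\chi$ *blocks*, for each universal variable, the start of the row whose value differs from $\chi$. Let $\gamma=\gamma_0/(4(B+1))$.

**Lemma 4.** *(i) If $\chi$ is good, there are $M$ vertex-disjoint long paths from unblocked starts and a function $\pi:X\to[0,1]$ with the following properties. It equals 1 on starts and 0 on ends, it does not increase along any arc, and it decreases by at most $1/n$ along each arc of the $M$ paths.*

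*(ii) If $\chi$ is bad, every family of long paths from unblocked starts, no two of which share an inner vertex, has at most $(1-\gamma)M$ members.*

**Proof.** (i) Take a satisfying extension of $\chi$. For each variable, follow the row of its value to the hub and then to its end. For each clause, go from its start through its hub to a true occurrence, and then to the end of that occurrence. The chosen rows contain only false occurrences, so these paths are disjoint.

Put $\pi=1$ on starts, clause hubs and false occurrences. Put $\pi=0$ on ends, variable hubs and true occurrences. Interpolate linearly on chains. The occurrences in a row are either all true or all false, so $\pi$ never increases along an arc. On the chosen paths it decreases only within chains.

(ii) Let the family have $M-r$ members. At most $m$ of them begin at a clause start. Each of the others, being long, traverses a whole row and the hub of its variable. So there is at most one such row path per variable. Hence $r\ge0$, at least $\nu-r$ variables have a row path, and at least $m-r$ clauses have a path.

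Give each variable with a row path the value of that row. This agrees with $\chi$, and we complete it to an extension of $\chi$. Suppose that a clause has a path and all its variables have row paths. The first occurrence on the clause's path is not on a chosen row, so it is true. Thus at most $r+Br$ clauses are unsatisfied, and $r\ge\gamma_0m/(B+1)\ge\gamma M$. □

### 3.2. Two traffic networks

The networks $G^+$ and $G^-$ have an origin $O$, a destination $D$, and two nodes $u_i,w_i$ for each $i\in X$. Their links are:

- an *entry link* $(O,u_i)$ and an *exit link* $(w_i,D)$ for each $i\in X$;
- a link $(u_i,w_i)$ of zero latency for each $i\in X$;
- a link $(u_i,w_j)$ of zero latency for each arc $(i,j)$ of $\Gamma$.

The $O$–$D$ paths, called *main paths*, are thus one *home path* for each vertex and one *arc path* for each arc. If $\ell_i$ and $\ell_i'$ denote the current latencies of the entry and exit links of $i$, these paths cost $\ell_i+\ell_i'$ and $\ell_i+\ell_j'$, respectively.

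Entry and exit links are *congestible*, with latency $x^\beta/2$, except for the following *flat* links, which have constant latency $1/2$:

- in $G^+$, the exit links of starts and the entry links of ends;
- in $G^-$, the entry links of starts and the exit links of ends.

We use $G^-$ only for formulas without universal variables. In $G^+$, each universal variable adds a *switch commodity* with unit demand from $O$ to a new node. This node is reached by zero-latency links from $u_y$ and $u_{y'}$, where $y$ and $y'$ are the two starts of the variable. Only these *switch links* may be tolled.

A toll vector *favors* $\chi$ if, for each switch commodity, the toll on the blocked side is at most the toll on the other side. Every toll vector favors some setting.

Choose a number $F$ with

$$(1-\gamma/2)M\le F\le(1-\gamma/4)M. \tag{1}$$

The main demand is $d=|X|-\nu_0-F$ in $G^+$ and $d=|X|+F$ in $G^-$. In both networks the total demand is at most $8nM$, and there are at most $14nM$ congestible links.

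We will need the following *filled flows*. Take disjoint start-to-end paths in $\Gamma$ from unblocked starts, with weights in $[0,1]$ that sum to $F'$. Send each weight over all arc paths of its path, and send the switch commodities through the blocked starts. Then add flow on home paths until every congestible link has load 1.

A path with $r$ arcs displaces home flow at $r+1$ vertices in $G^+$, and at $r-1$ vertices in $G^-$. So the main demand of the filled flow is $|X|-\nu_0-F'$ in $G^+$ and $|X|+F'$ in $G^-$.

In particular, put weight $F/M$ on each bypass arc and take a setting favored by the tolls. The filled flow has main demand $d$, and all main paths cost 1. It is a PRUE, with total travel time

$$s_0=d+\nu_0/2. \tag{2}$$

## 4. Parametric analysis

We now study $G^\pm$ as a function of a common band $\varepsilon$. In Section 4.1 we assume that

$$0\le\varepsilon\le\delta_0\min\{\beta/n^2,\,1/n\},\qquad\text{where }\delta_0=(\gamma/1000)^2. \tag{3}$$

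### 4.1. Behavior of the two networks

For a congestible link let $\xi_e=x_e-1$, and let $L=\sum_e|\xi_e|$. The first lemma shows that these links nearly act as unit capacities.

**Lemma 5.** *Under any tolls on the switch links, every $\varepsilon$-BRUE of $G^\pm$ has $L\le\gamma M/20$.*

**Proof.** For $x\ge0$ we have $|x^\beta-1|\ge\frac12\min\{\beta|x-1|,1\}$. For $x\ge1$ this is Bernoulli's inequality, and for $x<1$ it follows from $x^\beta\le e^{-\beta(1-x)}$. Lemma 2(i), applied with the PRUE above, gives

$$\sum_e|\xi_e|\min\{\beta|\xi_e|,1\}\le32nM\varepsilon .$$

Put $\theta=\sqrt{\delta_0}\min\{\beta/n,1\}$. Links with $|\xi_e|\le\theta/\beta$ contribute at most $14nM\theta/\beta\le14\sqrt{\delta_0}M$ to $L$. By (3), the other links contribute at most $32nM\varepsilon/\theta\le32\sqrt{\delta_0}M$. Finally, $46\sqrt{\delta_0}\le\gamma/20$. □

In the bad case every BRUE must use a short path of $\Gamma$, and this fixes the travel time.

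**Lemma 6.** *Let $\chi$ be bad. Consider an $\varepsilon$-BRUE of $G^\pm$ in which all switch flow passes through the blocked starts. Then every used main path has a cost within $(B+2)\varepsilon$ of 1.*

**Proof.** Let $\lambda$ be the minimum cost of a main path. It suffices to show that $|\lambda-1|\le(B+1)\varepsilon$.

View the flows on arc paths as a flow $g$ on the arcs of $\Gamma$, with inflow $\mathrm{in}_i$ and outflow $\mathrm{out}_i$ at vertex $i$. Let $h_i$ be the flow on the home path of $i$. At an inner vertex, the entry load is $h_i+\mathrm{out}_i$ and the exit load is $h_i+\mathrm{in}_i$. At a blocked start, the entry load is $1+h_i+\mathrm{out}_i$. Therefore

$$\sum_{i\text{ inner}}|\mathrm{out}_i-\mathrm{in}_i|+\sum_{i\text{ blocked}}\mathrm{out}_i\le L. \tag{4}$$

Let $\Phi$ be the total inflow of $g$ into ends. In $G^+$, write the total demand as the sum of all entry loads. For an end, this load is its exit load minus its inflow. In $G^-$, write the total demand as the sum of all exit loads. For an end, this load is its entry load plus its inflow. In both cases we obtain

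$$|\Phi-F|\le L. \tag{5}$$

*(The support of $g$ contains a short path.)* Suppose that it does not. Then no bypass arc carries flow. By Lemma 4(ii) and Menger's theorem, some set $S$ of at most $(1-\gamma)M$ inner vertices meets all supported paths from unblocked starts to ends.

Decompose the acyclic flow $g$ into paths from vertices with net outflow to vertices with net inflow. By (4), paths that begin at inner vertices or blocked starts carry at most $L$. All other paths that reach an end pass through $S$, so they carry at most $\sum_{i\in S}\mathrm{in}_i\le|S|+L$. By (5) and Lemma 5,

$$F\le(1-\gamma)M+3L<(1-\gamma/2)M,$$

which contradicts (1).

*(One bound on $\lambda$.)* Let $i_0,\dots,i_r$ be a supported short path, so that $r\le B+1$. Its $r$ arc paths are used, and their costs sum to at most $r(\lambda+\varepsilon)$.

In $G^+$ we have $\ell'_{i_0}=\ell_{i_r}=1/2$. So this sum equals the total cost of the $r+1$ home paths of $i_0,\dots,i_r$, minus 1. It is at least $(r+1)\lambda-1$, and hence $\lambda\le1+r\varepsilon$.

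In $G^-$ we have $\ell_{i_0}=\ell'_{i_r}=1/2$. So the sum equals the total cost of the $r-1$ inner home paths, plus 1. It is at least $(r-1)\lambda+1$, and hence $\lambda\ge1-r\varepsilon$.

*(The other bound on $\lambda$.)* In $G^-$ the arc path of a bypass arc costs 1, so $\lambda\le1$.

In $G^+$ some bypass arc $(y,z)$ has $h_y>0$ and $h_z>0$. Otherwise every bypass arc would carry the entire load of a congestible link of its own. This would give $\Phi\ge M-L$ and $F\ge M-2L$, contradicting (1). The two home paths are used, so

$$2(\lambda+\varepsilon)\ge\ell_y+\ell_z'+1\ge\lambda+1 .$$

Hence $\lambda\ge1-2\varepsilon$. □

In the good case, the bands add up along the chains. We specify only $\rho$ and let the lower-level program produce the flow.

**Lemma 7.** *Let $\chi$ be good and let the tolls favor $\chi$. Then $G^+$ has an $\varepsilon$-BRUE in which every main path costs at least $1+n\varepsilon/2$. Likewise, for a good formula, $G^-$ has an $\varepsilon$-BRUE in which every used path costs at most $1-n\varepsilon/4$.*

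**Proof.** Upper signs refer to $G^+$ and lower signs to $G^-$. Put $\sigma=n\varepsilon\le1/4$, and take the paths and the function $\pi$ from Lemma 4(i). Define reference latencies $\hat l$ by

$$\begin{aligned}
G^+:&\quad \hat\ell_i=\tfrac12+\sigma\pi_i, &\hat\ell_i'&=\tfrac12+\sigma(1-\pi_i),\\
G^-:&\quad \hat\ell_i=\tfrac12-\sigma(1-\pi_i), &\hat\ell_i'&=\tfrac12-\sigma\pi_i,
\end{aligned}$$

with zero on all other links. These agree with the true latencies on every link that is not congestible. Under $\hat l$, each home path costs $1\pm\sigma$, and the arc path of $(i,j)$ costs $1\pm\sigma+\sigma(\pi_i-\pi_j)$.

Set $\rho_p=\sigma(\pi_i-\pi_j)$ if $p$ is the arc path of an arc $(i,j)$ on one of the $M$ paths. Set $\rho_p=0$ otherwise. Then $\rho\in E(\varepsilon)$.

Let $(\hat f,\hat x)$ be the filled flow with weight 1 on these $M$ paths. Its main demand $\hat d$ satisfies $d-\hat d=\pm(M-F)$. After subtracting $\rho$, all main paths have reference cost at least $1\pm\sigma$, with equality on those used by $\hat f$. The switch commodities also use cheapest paths, since $\hat\ell$ is the same at all starts and the tolls favor $\chi$. Consequently, every flow $(f,x)$ with the true demands satisfies

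$$(\hat l+\alpha)^T(\hat x-x)-\rho^T(\hat f-f)\le(1\pm\sigma)(\hat d-d).$$

Now let $(f,x)$ solve $q(\rho,\alpha)$, and let $\mu$ be the minimum of $c_p-\rho_p$ over main paths. By Proposition 1 this flow is an $\varepsilon$-BRUE, and

$$(l(x)+\alpha)^T(x-\hat x)-\rho^T(f-\hat f)\le\mu(d-\hat d).$$

Adding the two inequalities gives

$$(l(x)-\hat l)^T(x-\hat x)\le\bigl(\pm(\mu-1)-\sigma\bigr)(M-F). \tag{6}$$

Only congestible links contribute to the left-hand side, each with the term $(x_e^\beta/2-\hat l_e)(x_e-1)$. This term is negative only if $x_e$ lies between 1 and $(2\hat l_e)^{1/\beta}$. Since $|\hat l_e-\frac12|\le\sigma\le\frac14$, we have $|(2\hat l_e)^{1/\beta}-1|\le4\sigma/\beta$. So each term is at least $-4\sigma^2/\beta$.

By (3), the left-hand side of (6) is therefore at least $-56nM\sigma^2/\beta\ge-56\delta_0M\sigma$. Since $M-F\ge\gamma M/4$, we find

$$\pm(\mu-1)\ge\sigma(1-224\delta_0/\gamma)\ge\sigma/2 .$$

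All main paths cost at least $\mu$, and used ones cost at most $\mu+\varepsilon$. As $n\ge4$, both claims follow. □

### 4.2. Behavior of the Best/Worst-case BRUE

Theorem 8 is our main result. It separates two behaviors of the value functions on a whole interval of bands.

**Theorem 8.** *There are absolute constants $\delta_1,K>0$ with the following property. For all integers $\beta\ge1$ and $n>4K$, it is NP-hard to distinguish the following two cases for a normalized instance on an acyclic network in which every OD path has six links.*

*(a) For all $0\le\varepsilon\le\delta_1\min\{\beta/n^2,1/n\}$,*
$$1-K\varepsilon\le v^-(\varepsilon)\le v^+(\varepsilon)\le1+K\varepsilon .$$

*(b) For all $\varepsilon$ in the same interval,*
$$v^-(\varepsilon)\le1-n\varepsilon/4\qquad\text{and}\qquad v^+(\varepsilon)\ge1+n\varepsilon/4 .$$

*For fixed $\beta$, the reduction takes time polynomial in $n$ and in the size of the formula, and the network has $\mathcal O(nM)$ links.*

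**Proof.** Take a formula from Proposition 3(i), and let $F=(1-\gamma/2)M$. Rescale the unit of flow in each of $G^+$ and $G^-$ so that its demand is 1. Join the two networks in series and halve all latencies. By (2), the resulting instance is normalized.

The excess of a path over the minimum cost is half the sum of its excesses in the two original networks. So every $\varepsilon$-BRUE induces a $2\varepsilon$-BRUE in each part. Conversely, take a $2\varepsilon$-BRUE of one part and a PRUE of the other. The product of their path flows is an $\varepsilon$-BRUE.

Put $\delta_1=\delta_0/2$ and $K=2(B+2)$. A bad formula gives (a) by Lemma 6. A good formula gives (b) by Lemma 7, applied to each part in turn. □

**Corollary 9.** *There is an absolute constant $\delta_2>0$ such that the following holds for normalized instances and every $\beta\ge1$.*

*(i) Fix a rational $\varepsilon$ with $0<\beta\varepsilon\le\delta_2$. The Wardrop value estimates $v^-(\varepsilon)$ and $v^+(\varepsilon)$ with error at most $3\sqrt{\beta\varepsilon}$. It is NP-hard to estimate either of them with error at most $\delta_2\sqrt{\beta\varepsilon}$.*

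*(ii) Let $\varepsilon$ be part of the input and fix $\eta>0$. It is NP-hard to approximate any of the gain $1-v^-(\varepsilon)$, the loss $v^+(\varepsilon)-1$ and the width $v^+(\varepsilon)-v^-(\varepsilon)$ within a factor $|E|^{1-\eta}$.*

**Proof.** (i) The upper bound follows from Lemma 2(ii). For the lower bound take $n=\lfloor\sqrt{\delta_1\beta/\varepsilon}\rfloor$. If $\delta_2$ is small enough, then $n\ge8K$ and $n\varepsilon\le\delta_1$, so Theorem 8 applies to $\varepsilon$. For either value, the two cases are separated by at least $n\varepsilon/8\ge\sqrt{\delta_1\beta\varepsilon}/16$. This exceeds $2\delta_2\sqrt{\beta\varepsilon}$ for small $\delta_2$.

(ii) Take $n=M^j$ with a fixed integer $j>1/\eta$, and $\varepsilon=\delta_1/n^2$. Each of the three quantities differs between the two cases by a factor of at least $n/(4K)$. Since $|E|=\mathcal O(M^{j+1})$, this exceeds $|E|^{1-\eta}$ for large $M$. □

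**Remark 1 (Strictly increasing latencies).** Add $\iota(1+x^\beta)$ to every latency in Theorem 8, with $\iota>0$. Each path cost rises by an amount between $6\iota$ and $12\iota$. So the new set of $\varepsilon$-BRUE lies between the old sets for the bands $\varepsilon-6\iota$ and $\varepsilon+6\iota$, and $s$ changes by at most $12\iota$.

Choose $n$ for the band $2\varepsilon$ and take $\iota$ sufficiently small. Then the hardness claims of Corollary 9 hold, with a smaller $\delta_2$, when all $a_e,b_e>0$. The value $s_0$ is then arbitrarily close to 1 instead of equal to it. In particular, these claims hold under the assumptions of Eikenbroek et al. (2018).

**Remark 2 (Link-based equilibria).** Basu et al. (2017) call a flow a *$\theta$-positive Nash equilibrium* if every path with positive flow on all its links costs at most $\theta\lambda$. They asked for the complexity of finding the best one. In $G^-$ every path has a link of its own, so these paths are exactly the used ones.

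Fix $n>8(B+2)$ and a sufficiently small rational $\varepsilon>0$, and let $\theta=1+\varepsilon$. Since $\lambda\le1$ in $G^-$, every such equilibrium is an $\varepsilon$-BRUE. For a bad formula, its mean travel time is thus at least $1-(B+2)\varepsilon$.

For a good formula, Lemma 7 gives an $(\varepsilon/2)$-BRUE with mean travel time at most $1-n\varepsilon/8$. By Lemma 2(ii) it has $\lambda\ge1/2$, so it is a $\theta$-positive Nash equilibrium. Their problem is therefore NP-hard, even for one OD pair and affine latencies.

We turn to the approximation ratio of the Best-case BRUE. A PRUE is always a feasible solution. Its total travel time is within a factor $\mathcal O(\beta/\ln\beta)$ of the system optimum (Roughgarden, 2003), and hence of $v^-(\varepsilon)$.

**Theorem 10.** *There is an absolute constant $\delta_3>0$ such that, for all sufficiently large $\beta$, it is NP-hard to approximate $v^-(\varepsilon)$ within a factor $\delta_3\beta/\ln\beta$. This holds on acyclic networks with two OD pairs and a common band.*

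**Proof.** Take the absolute constants $n=8(B+3)$, $\varepsilon=\delta_0/n^2$ and $\zeta=n\varepsilon/4$. They satisfy (3) for every $\beta$. Let

$$F_0=(1-\gamma/2)M,\qquad r=\gamma M/4,\qquad Q=r\beta/\lceil\ln\beta\rceil\ge2r .$$

Give $G^-$ the main demand $|X|+F_0+r$. Add a node $W$, a link $(O,W)$ with latency $1-\zeta$, and a link $(W,D)$ with latency $\zeta(x/Q)^\beta$. A second commodity has demand $Q-r$ from $W$ to $D$.

Suppose that the formula is good. Apply Lemma 7 with $F=F_0+r$, and send no main flow through $W$. The used main paths cost at most $1-\zeta$, so the new path is no cheaper, and the flow is still an $\varepsilon$-BRUE. The latency of $(W,D)$ is $\zeta(1-r/Q)^\beta\le\zeta/\beta$. Hence $v^-(\varepsilon)\le8nM+Q\zeta/\beta\le9nM$.

Suppose that the formula is bad, and take any $\varepsilon$-BRUE. If more than $r$ units of main flow pass through $W$, the latency of $(W,D)$ is at least $\zeta$. Otherwise, the flow inside $G^-$ is an $\varepsilon$-BRUE of $G^-$ for some $F$ satisfying (1). By Lemma 6, the path through $W$ then costs at least $1-(B+3)\varepsilon=1-\zeta/2$.

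In both cases $(W,D)$ has latency at least $\zeta/2$. So $v^-(\varepsilon)\ge(Q-r)\zeta/2\ge Q\zeta/4$. The ratio $Q\zeta/(36nM)$ is of order $\beta/\ln\beta$. □

## 5. Second-best toll pricing

### 5.1. General networks

With $\alpha^{\max}=0$, the two toll problems reduce to the Best/Worst-case BRUE, so they inherit the hardness above. The risk-averse problem is harder still, even when tolls have no effect on the total travel time of perfectly rational travelers.

**Theorem 11.** *There is an absolute constant $\delta_4>0$ such that, for every $\beta\ge1$ and rational $\varepsilon$ with $0<\beta\varepsilon\le\delta_4$, it is $\Sigma_2^p$-hard to approximate $\mathrm{RA}(\varepsilon)$ within a factor $1+\delta_4\sqrt{\beta\varepsilon}$. This holds on acyclic networks with one origin, many destinations and a common band, in which the mean PRUE travel time lies in $[\frac12,1]$ and does not depend on the tolls.*

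**Proof.** Take a formula from Proposition 3(ii). Use $G^+$ with $F=(1-\gamma/2)M$ and $n=\lfloor\sqrt{\delta_0\beta/\varepsilon}\rfloor$. For small $\delta_4$, condition (3) holds and $n$ exceeds any prescribed constant. Let $\alpha^{\max}=(8nM)^\beta$ on the switch links, and zero elsewhere.

By Lemma 2(i), every PRUE under any tolls has load 1 on all congestible links. Its total travel time is thus given by (2). Note that $d\ge(n-1)M\ge(n-1)\nu_0$.

*(All settings are good.)* Any toll vector favors a good setting, so Lemma 7 applies. In the resulting BRUE, the home path of each start $y$ costs at least 1, so $\ell_y\ge1/2$. Therefore

$$\mathrm{RA}(\varepsilon)\ge d(1+n\varepsilon/2)+\nu_0/2\ge(1+n\varepsilon/3)s_0 .$$

*(Some setting $\chi$ is bad.)* Put toll zero on the blocked side of each switch, and the maximum toll on the other side. No latency exceeds $(8nM)^\beta/2$, so in every $\varepsilon$-BRUE all switch flow passes through the blocked starts. By Lemma 6, used main paths cost at most $1+\omega$, where $\omega=(B+2)\varepsilon$.

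We claim that every blocked start $y$ satisfies

$$\ell_y\le\tfrac12+\omega+(2n+B+1)\varepsilon. \tag{7}$$

Suppose that (7) fails. Then the entry load of $y$ exceeds 1, so the main commodity uses this link. The home path of $y$ is too expensive, so the arc leaving $y$ carries flow.

In general, suppose that an arc $(i,j)$ carries flow and $\ell_i>\frac12+\omega$. Then $\ell_j'<\frac12$, and comparison with the home path of $j$ gives $\ell_j\ge\ell_i-\varepsilon$. If also $\ell_j>\frac12+\omega$, then $j$ is not an end, and its entry load exceeds its exit load. So some arc leaving $j$ carries flow.

Starting from $y$, the values of $\ell$ stay above $\frac12+\omega$ for $2n+B+1$ steps. We thus obtain a path in $\Gamma$ with more than $2n+B+1$ arcs, which is impossible. This proves (7).

It follows that

$$\mathrm{RA}(\varepsilon)\le s_0+d\omega+\nu_0(2n+2B+3)\varepsilon\le(1+K'\varepsilon)s_0$$

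for an absolute constant $K'$. For small $\delta_4$, the ratio between the two cases is at least $1+n\varepsilon/12\ge1+\sqrt{\delta_0\beta\varepsilon}/24$. □

### 5.2. Spatial networks

We now consider networks that become large by covering a large area, while most trips remain short. Let $T_k$ be the untolled PRUE travel time of commodity $k$.

**Definition 2.** For $H\ge1$, an instance whose nodes are given as points in the plane is *$H$-local* if:

1. every unit square contains at most $H$ nodes, and every node has at most $H$ outgoing links;
2. $l_e(x)=b_e(1+(x/\kappa_e)^\beta)$, where $b_e$ is at least 1 and at least the distance between the endpoints of $e$, and $\alpha_e^{\max}\le Hb_e$;
3. $\sum_eb_e\kappa_e\le Hs_0$;
4. $\sum_kd_k(T_k+\varepsilon_k)^2\le Hs_0$.

Condition 3 says that the network is, on average, loaded to at least a constant fraction of its capacity. Condition 4 permits some long trips. Links may cross, and the bands may differ between commodities. In this subsection, the constants in $\mathcal O(\cdot)$ depend only on $\beta$ and $H$.

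Take numbers $\tau_k$ with $T_k+\varepsilon_k\le\tau_k\le2(T_k+\varepsilon_k)$. Since $\tau_k\ge1$, both $\sum_kd_k\tau_k$ and $\sum_kd_k\tau_k^2$ are at most $4Hs_0$.

For an integer $R\ge2$, cut the plane into square *zones* of side $R^2$. Use a grid shifted by $(jR,jR)$, where $j\in\{0,\dots,R-1\}$. A commodity is *kept* if $\tau_k<R$ and its origin has distance at least $R$ from the grid lines. Otherwise it is *dropped*. Each origin is too close to a grid line for at most four values of $j$. So we can choose $j$ such that

$$\sum_{k\text{ dropped}}d_k\tau_k\le20Hs_0/R. \tag{8}$$

The *zonal instance* consists of the kept commodities, each restricted to the paths inside the zone of its origin. These *zonal paths* include the PRUE paths of the kept commodities, since those have length less than $R$. The zonal instance splits into independent instances, one per zone, of size bounded in terms of $H$ and $R$.

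The next lemma compares the two lower-level problems uniformly in $\rho$ and $\alpha$.

**Lemma 12.** *Let $(f,x)$ solve $q(\rho,\alpha)$ in an $H$-local instance, and let $(f',x')$ solve $q(\rho',\alpha')$ in its zonal instance. Suppose that $\rho,\rho'$ lie in the respective sets $E(\varepsilon)$ and that $\alpha,\alpha'\in\mathcal C$. Suppose also that $|\rho_p-\rho_p'|\le\varepsilon_k/R$ on all zonal paths $p\in\mathcal P_k$, and $|\alpha_e-\alpha_e'|\le Hb_e/R$ on all links. Then*

$$|s(x)-s(x')|=\mathcal O\bigl(R^{-1/(2(\beta+1)^2)}\bigr)\,s_0 .$$

**Proof.** Primes refer to the zonal instance.

*(A bound for part of the demand.)* Let $0\le\bar d\le d$ satisfy $\sum_k\bar d_k\tau_k\le\theta s_0$. Let $\bar x$ be the link flow obtained from the untolled PRUE by scaling each commodity $k$ down to $\bar d_k$. Since $\bar x$ is at most the PRUE link flow, both $b^T\bar x$ and $\sum_ea_e\bar x_e^{\beta+1}$ are at most $\theta s_0$.

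We have $\sum_k\bar d_k\lambda_k\le(l(x)+\alpha)^T\bar x$. Hölder's inequality then gives

$$\sum_k\bar d_k(\lambda_k+\varepsilon_k)\le(H+2)\theta s_0+s(x)^{\beta/(\beta+1)}(\theta s_0)^{1/(\beta+1)}. \tag{9}$$

If $\bar d$ is supported on kept commodities, the same bound holds for $\lambda'$ and $x'$. Now take for $\bar d$ the whole demand of either instance. The left-hand side is then at least the total travel time. Hence $s(x)$ and $s(x')$ are $\mathcal O(s_0)$.

*(A bound on $\Delta(x,x')$.)* Extend $f'$ by zero and $\rho'$ by $\rho$ to all paths. We bound $\sum_{p\in\mathcal P_k}(c_p-c_p')(f_p-f_p')$ for each commodity $k$. For a dropped commodity, this sum is at most $d_k(\lambda_k+\varepsilon_k)$.

For a kept commodity, let $e_k$ be its flow under $f$ on non-zonal paths. Proposition 1 gives

$$\sum_p(c_p-\rho_p)(f_p-f_p')\le0,\qquad \sum_p(c_p'-\rho_p')(f_p'-f_p)\le e_k(\lambda_k'+\varepsilon_k).$$

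The second inequality uses that the minimum of $c'_p-\rho'_p$ over zonal paths is at most $\lambda_k'$, while $c_p'-\rho_p'\ge-\varepsilon_k$ on the other paths. So the sum for a kept commodity is at most $e_k(\lambda_k'+\varepsilon_k)+2d_k\varepsilon_k/R$.

Every non-zonal path of a kept commodity has free-flow time at least $R$. Hence $\sum_ke_k\le s(x)/R$. By Cauchy–Schwarz, $\sum_ke_k\tau_k=\mathcal O(R^{-1/2})s_0$. We apply (9) to the vector $(e_k)$ and, using (8), to the dropped demand. We also have

$$|(\alpha-\alpha')^T(x-x')|\le(H/R)(s(x)+s(x')).$$

Summing over all commodities yields

$$\Delta(x,x')=\mathcal O\bigl(R^{-1/(2\beta+2)}\bigr)\,s_0. \tag{10}$$

*(A bound on the travel time.)* Put $z_e=x_e/\kappa_e$ and $z_e'=x_e'/\kappa_e$. Then

$$\Delta(x,x')\ge\sum_eb_e\kappa_e|z_e-z_e'|^{\beta+1}$$

and

$$|s(x)-s(x')|\le(\beta+1)\sum_eb_e\kappa_e\bigl(1+z_e^\beta+z_e'^{\,\beta}\bigr)|z_e-z_e'| .$$

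By Hölder's inequality and Condition 3, the last expression is $\mathcal O\bigl(s_0^{\beta/(\beta+1)}\Delta(x,x')^{1/(\beta+1)}\bigr)$. The claim follows from (10). □

**Theorem 13.** *Fix $\beta$, $H$ and $\eta>0$. On $H$-local instances, one can compute in polynomial time:*

- *the values $v^-(\varepsilon)$, $v^+(\varepsilon)$, $\mathrm{RP}(\varepsilon)$ and $\mathrm{RA}(\varepsilon)$, each within $\eta s_0$;*
- *toll vectors that are within $\eta s_0$ of optimal for the risk-prone and risk-averse problems;*
- *vectors $\rho^\pm\in E(\varepsilon)$ for which the solutions of $q(\rho^\pm,0)$ are $\varepsilon$-BRUE with total travel time within $\eta s_0$ of $v^\pm(\varepsilon)$.*

*Apart from one approximate PRUE computation, the algorithm solves only convex programs of bounded size, and their number is linear in $|\mathcal K|$.*

**Proof.** Choose $R$ so that the error in Lemma 12 is at most $\eta s_0/4$. In each zone that contains a kept commodity, enumerate all grid points

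$$\alpha_e'\in\{0,\tfrac1R,\dots,1\}\,\alpha_e^{\max},\qquad \rho_p'\in\{0,\tfrac1R,\dots,1\}\,\varepsilon_k .$$

For each grid point, solve $q(\rho',\alpha')$ in that zone and record the total travel time. The number of grid points per zone is bounded.

Let $V^-(\alpha')$ and $V^+(\alpha')$ be the minimum and maximum zonal travel time over all grid vectors $\rho'$. The zonal travel time is a sum over zones with separate variables. So $V^\pm(\alpha')$ and $\min_{\alpha'}V^\pm(\alpha')$ can be found zone by zone. Tolls on the remaining links do not affect these values and are set to zero.

Every $\rho\in E(\varepsilon)$ has a grid neighbor $\rho'$ as in Lemma 12. Every grid vector $\rho'$ extends by zero to an element of $E(\varepsilon)$. By Proposition 1 and Lemma 12,

$$|v^\pm(\varepsilon,\alpha)-V^\pm(\alpha')|\le\eta s_0/4$$

whenever $\alpha'$ equals $\alpha$ or is a grid neighbor of it. This gives the four values. It also shows that an optimal grid toll is within $\eta s_0/2$ of optimal. For $\rho^\pm$, extend by zero the grid vectors that attain $V^\pm(0)$.

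Finally, the numbers $\tau_k$ and the recorded travel times are needed only approximately. It suffices to compute each recorded value within $\eta s_0/(4|\mathcal K|)$. The objectives are uniformly convex in the link flows, so these approximations can be found in polynomial time by the ellipsoid method. □

Every flow has total travel time at least $s_0$ divided by a constant that depends on $\beta$ (Roughgarden, 2003). The additive guarantees of Theorem 13 are therefore also relative guarantees.

## 6. Illustrative example

We show the amplification of Lemma 7 on a single chain. Let $\Gamma$ be the path $0,1,\dots,7$, with start 0 and end 7. Form $G^+$ with $\beta=1$ and demand $7.75$. Weight $1/4$ on the chain gives a PRUE in which every path costs 1.

Now send

$$g_i=\tfrac34+\tfrac{(i-1)(7-i)}{70},\qquad i=1,\dots,7,$$

over the arc path of $(i-1,i)$. Send $0.35$ over the home path of vertex 0, and $1+i/70-g_i$ over the home path of each vertex $i\ge1$. These flows are positive and sum to $7.75$.

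The congestible entry link of vertex $i$ has load $1+(7-i)/70$, and its congestible exit link has load $1+i/70$. Every home path then costs $1.05$, and every arc path costs $1.05+1/140$. So a band of about $0.7\%$ admits a BRUE in which every traveler loses at least $5\%$.

If we add an arc directly from the start to the end and it carries flow, the proof of Lemma 6 gives $\lambda\le1+\varepsilon$. Amplification is thus possible only when all short paths can be avoided. In the networks of Section 3, deciding this is NP-hard.

## 7. Conclusion

For latencies $b+ax^\beta$ and small indifference bands, no polynomial-time method improves the worst-case error of the Wardrop estimate of the Best/Worst-case BRUE by more than an absolute constant factor, unless P = NP. This holds already for one OD pair, and it confirms the closing opinion of Eikenbroek et al. (2018) for general networks. With more OD pairs, the Wardrop equilibrium also has the best possible order of approximation as route advice, and risk-averse toll pricing is hard for the second level of the polynomial hierarchy.

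For $H$-local networks the picture is different. There, the bilevel parametrization allows both the range of performances and near-optimal tolls to be assembled from bounded zones.

Our constants have not been optimized. Those in the hardness results come from Proposition 3 and are very small, while the enumeration in Theorem 13 is very large. It remains open to find the exact constant in Corollary 9 and a practical method for the zonal problems.
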